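# Anytime Feature Learning: One Horizon-Free Schedule with Weight Averaging Is Near-Minimax for Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A $1/\sqrt t$ learning rate with weight averaging can follow the envelope of horizon-tuned schedules in language model training. The supporting theory concerns linear regression, where the decay exponent must be matched to the spectrum of the problem. We prove that one schedule suffices in a nonconvex model that learns features. The model is a two-layer quadratic network of width at least $d$, with isotropic Gaussian inputs in dimension $d$, a positive semidefinite teacher, and noisy labels of variance at most one. It is trained by one-pass SGD with batch size $d$, a small nearly isotropic initialization and vanishing weight decay. The step size is $1/\sqrt t$ up to logarithms and depends on neither the horizon nor the teacher. With high probability, at every step $N$, the network with averaged weights has excess risk at most $\sum_k\min(\theta_k^2,1/N)$ plus a small initialization term, up to logarithmic factors. Here $\theta_k$ are the teacher's eigenvalues, which need no gap or decay assumption. For constant label noise, this rate is minimax up to logarithms. We also show that the exponent $1/2$ is forced: faster power decay from a small base rate misses weak features, and slower decay, if it converges, leaves a polynomially larger bias.

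## 1 Introduction

Cosine decay needs the length of training in advance. Tuning one run for each budget produces an *envelope* of losses, and an anytime method should follow this envelope with a single run. Meterez et al. (2026) found that language models nearly do so under a constant or $1/\sqrt t$ learning rate, when the weights are averaged over a window proportional to the elapsed time.

Their explanation uses linear regression with capacity exponent $a$ and source exponent $b$. For $1<a<b\le 2a$, the schedule $t^{-\gamma}$ with $\gamma=1-a/b$ and tail averaging attains the minimax rate up to logarithms. This leaves two questions about neural networks.

The first is why a fixed exponent should work. The linear theory removes the horizon but asks for two unknown spectral exponents, and it selects $1/\sqrt t$ only when $b=2a$.

The second is why averaging *weights* should work. The minimizers of a network can form a curved manifold, along which SGD is free to move. An average of distant minimizers can be a poor model, and the averaging window grows without bound.

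We answer both questions for two-layer networks with quadratic activation. A heuristic suggests the answer to the first. Once the network has learned a feature of strength $\theta_k$, the curvature along it is of order $\theta_k$, while the feature accounts for $\theta_k^2$ of the loss. If $\theta_k^2=k^{-b}$, the learned curvatures decay with exponent $a=b/2$. Feature learning thus moves every such problem to the point $b=2a$.

**Contributions.** We work with isotropic Gaussian inputs, a positive semidefinite teacher, width at least $d$, batch size $d$ and small initialization. Theorem 1 bounds the risk of the averaged network at all times, for every teacher spectrum, along one run. It covers the escape from initialization, and it shows that checkpoints can be averaged without being aligned. Theorem 2 shows that, at constant noise, no estimator improves on this rate by more than logarithms in the minimax sense. Corollary 1 gives the rate $N^{-(1-1/b)}$ for every $b>1$ with the same hyperparameters. Theorem 3 shows polynomial losses from changing the decay exponent or dropping the average.

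## 2 Related Work

**Horizon-free schedules.** Averaging for stochastic approximation was analyzed by Polyak and Juditsky (1992), and under source and capacity conditions by Dieuleveut and Bach (2016). Bordelon and Mori (2026) and Li et al. (2026) derive optimal horizon-dependent schedules for linear models. Hägele et al. (2024), Defazio et al. (2024) and Ma and Chen (2026) study practical replacements for cosine decay. We take the envelope criterion and the growing averaging window from Meterez et al. (2026).

**Quadratic networks and matrix sensing.** Li, Ma and Zhang (2018) established low-rank recovery from small initialization. Later results cover mini-batch SGD (Wind, 2023) and approximately low-rank targets (Xu et al., 2023), with bounds involving a condition number. The population flow has a closed form (see Martin et al., 2024). Ben Arous et al. (2025) use this form and its matrix monotonicity to obtain limiting risk curves as $d\to\infty$, for power-law teachers and SGD on the Stiefel manifold.

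Defilippis et al. (2025) predict the rate $N^{-(1-1/b)}$ for tuned empirical risk minimization, by extending state evolution beyond its proven range. Risk bounds of the form $\sum_k\min(\theta_k^2,1/N)$ go back to Candès and Plan (2011), who treat convex programs tuned to the sample size. We obtain such a bound at all sample sizes from one SGD trajectory.

| Model | Method | Horizon-free | Regime | Reference |
|---|---|---|---|---|
| Linear | Tuned decay, last iterate | no | $b>a$, tuned to $a,b$ | Li et al. (2026) |
| Linear | $t^{-(1-a/b)}$, averaged | yes | $a<b\le2a$, tuned to $a,b$ | Meterez et al. (2026) |
| Quadratic network | Tuned empirical risk minimizer | offline | $b>1$, predicted | Defilippis et al. (2025) |
| Quadratic network | $t^{-1/2}$ up to logarithms, averaged | yes | all $b>1$, one schedule | **this work** (Corollary 1) |

*Table 1: Methods attaining $N^{-(1-1/b)}$ up to logarithms. In the linear rows $N$ counts samples. In the network rows it counts batches of $d$ samples.*

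**Adaptivity through overparameterization.** Li and Lin (2024) show that gradient flow on a two-layer diagonal model adapts to the signal, with a stopping time that does not depend on it. This is the closest precedent for the heuristic above. Their model has a fixed basis and a fixed data set.

**Averaging near a manifold of minimizers.** Noise can drive SGD along a manifold of minimizers (Li, Wang and Arora, 2022). Dereich and Kassing (2023) prove central limit theorems for averaged SGD near such manifolds, in fixed dimension and conditionally on convergence. Our upper bound is non-asymptotic, starts at initialization, and allows the positive curvatures to be arbitrarily small.

## 3 Theoretical Analysis

**Setup and notation.** We write $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants that may change between lines. The samples are independent, with

$$
x\sim\mathcal N(0,I_d),\qquad A(x)=\frac{xx^\top-I}{\sqrt2},\qquad y\mid x\sim\mathcal N\big(\langle\Theta,A(x)\rangle,\sigma^2\big).
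$$

The teacher $\Theta\succeq0$ has unknown eigenvectors and eigenvalues $\theta_1\ge\dots\ge\theta_d$. Labels are scaled so that $\mathbb Ey^2=\|\Theta\|_F^2+\sigma^2\le1$. The student has weights $U=(u_1,\dots,u_D)\in\mathbb R^{d\times D}$, with $D\ge d$. Its output and excess risk are

$$
f_U(x)=\frac1{\sqrt2}\sum_{j=1}^D\big(\langle u_j,x\rangle^2-\|u_j\|^2\big),\qquad
\mathcal R(U)=\mathbb E(f_U(x)-y)^2-\sigma^2=\|UU^\top-\Theta\|_F^2 .
$$

Fix a scale $0<\alpha\le d^{-1/2}$ and a failure probability $\delta\in(0,1)$. Let $c_0$ be a small absolute constant, chosen in the proof. The initialization is independent of the data and satisfies $\|U_0U_0^\top/\alpha-I\|\le c_0$. Scaled orthogonal initialization qualifies. So do independent $\mathcal N(0,\alpha/D)$ entries, with high probability, when $D\ge Cd$.

Each step applies SGD to the loss $\frac14(f_U(x)-y)^2$ on $d$ fresh samples:

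$$
U_t=\omega_t(I+\eta_tG_t)U_{t-1},\qquad G_t=\frac1d\sum_{i=1}^d\big(y_{t,i}-f_{U_{t-1}}(x_{t,i})\big)A(x_{t,i}).\tag{1}
$$

The weight decay factor is $\omega_t=(t/(t+1))^{\rho/4}$, where $\rho=1$ turns decay on and $\rho=0$ turns it off. The schedule is

$$
\eta_t=\frac{c_0}{\sqrt t\,\ell_t^5},\qquad \ell_t=\log\frac{e\,d\,t}{\alpha\delta}.\tag{2}
$$

Up to logarithms, the decay per step is proportional to $\eta_t^2$, a scaling also proposed by Defazio (2025).

An average $\bar U_N=\sum_{t=1}^Np_tU_t$ is called *$\kappa$-regular* if

$$
p_t\ge0,\qquad\sum_tp_t=1,\qquad p_N+\sum_{t<N}|p_{t+1}-p_t|\le\kappa/N .
$$

Finally, define the envelope

$$
\mathcal R^\star_N=\sum_{k=1}^d\min\big(\theta_k^2,\,1/N\big).
$$

Ignoring feature $k$ costs $\theta_k^2$, and estimating its $d$ coordinates from $Nd$ samples costs about $1/N$. The envelope takes the cheaper option for each feature. All proofs are in Appendix A.

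### 3.1 Main results

**Theorem 1.** *In the setup above, run (1) with the schedule (2). With probability at least $1-\delta$, simultaneously for all $N\ge1$, all $\kappa$ and all $\kappa$-regular averages,*

$$
\mathcal R(\bar U_N)\le C\kappa^2\ell_N^{\,C}\left(\mathcal R^\star_N+\frac{d\alpha^2}{N^{\rho}}\right).
$$

*On the same event, $U_t$ converges to a global minimizer $U_\infty$, and $\|U_t-U_\infty\|\le C\ell_t^{\,C}t^{-1/4}$ for all $t\ge1$.*

Since $\mathcal R_N^\star\ge\|\Theta\|_F^2/N$, the initialization term is absorbed at every $N$ when $\rho=1$ and $d\alpha^2\le\|\Theta\|_F^2$. Without weight decay it does not decrease with $N$, but making it polynomially small costs only logarithms.

The next result justifies calling $\mathcal R_N^\star$ an envelope. Its proof is a standard information argument.

**Theorem 2.** *Let $d\ge2$ and $0<\sigma\le1$, and fix $N$ and $\theta_1\ge\dots\ge\theta_d\ge0$. For every estimator $\widehat\Theta$ based on $Nd$ samples, there is a teacher $\Theta'\succeq0$ with eigenvalues $\theta'_k\le\theta_k$ such that, with probability at least $c$,*

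$$
\|\widehat\Theta-\Theta'\|_F^2\ge \frac{c\,\sigma^2}{\log(ed)}\,\mathcal R^\star_N .
$$

Theorem 2 applies to cosine decay, warmup-stable-decay and any other method, even one tuned with knowledge of $N$, $\sigma$ and $(\theta_k)$. The bound of Theorem 1 holds for every teacher in this class, because $\mathcal R_N^\star$ is monotone in the eigenvalues.

**Corollary 1.** *In Theorem 1, take $\rho=1$. Let $\bar U_N$ be the uniform average, the average of the last half of the iterates, or the moving average*

$$
\bar U_1=U_1,\qquad \bar U_t=2^{-f/t}\bar U_{t-1}+(1-2^{-f/t})U_t,\qquad f\ge2\text{ fixed}.
$$

*If $\theta_k^2\le k^{-b}$ for some $b>1$, then with probability at least $1-\delta$,*

$$
\mathcal R(\bar U_N)\le C_{b,f}\,\ell_N^{\,C}\,N^{-(1-1/b)}\qquad\text{for all }N\ge1 .
$$

*If instead $\Theta$ has rank $r\ge1$, the bound is $C_f\ell_N^{\,C}\,r/N$, whatever its condition number.*

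This moving average is the rule used in the experiments of Meterez et al. (2026). The algorithm uses neither $b$ nor $r$.

**Choice of $\gamma$ and the role of averaging.** In linear regression, different problems call for different exponents. Here only one exponent serves all teachers.

**Theorem 3.** *Fix $d,\alpha,\delta,\kappa$ and $0<\sigma<1$. Let $\rho=1$, and let each $\bar U_N$ be $\kappa$-regular.*

*(a) Let $\eta_t=\eta t^{-\gamma}$ with $1/2<\gamma<1$, where $\eta>0$ is small enough that these steps do not exceed (2). For all large $N$, a rank-one teacher with $\theta_1=N^{\gamma-1}$ has $\mathcal R(\bar U_N)\ge\frac14N^{-2(1-\gamma)}$ with probability at least $1-\delta$.*

*(b) Let $\eta_t=\eta t^{-\gamma}$ with $\eta>0$ and $0<\gamma<1/2$, and let $\Theta\succ0$. Almost surely on the event $\mathcal R(U_t)\to0$, we have $\liminf_NN^{2\gamma}\mathcal R(\bar U_N)>0$.*

*(c) Under the schedule (2), if $\Theta\ne0$, the last iterate satisfies $\limsup_N\mathcal R(U_N)/\eta_N>0$ almost surely.*

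In each case the risk exceeds $\mathcal R_N^\star\le d/N$ by a power of $N$.

**Proof outline for Theorem 1.** An SGD step equals a short stretch of gradient flow followed by a multiplicative perturbation. We first show that the flow amplifies such perturbations by at most an absolute constant, for all time and without eigengaps, in a metric built from resolvents. The run therefore follows its noiseless counterpart forever, and weak directions stay small.

We then show that the fluctuations of $U_tU_t^\top$ average down to order $N^{-1/2}$. This controls averaged predictions.

Averaged weights also require control of the rotations $U\mapsto UO$, against which the loss exerts no force. A direct second-order estimate allows a rotation of order $\sum_{t=N}^{2N}\eta_t^2$, which is far too large. At a minimizer, however, the gradient noise is isotropic, and a sign symmetry cancels its mean rotational effect. The remaining displacement is of order $N^{-1/4}$, and it enters $\bar U_N\bar U_N^\top$ only through its square.

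## 4 Discussion and Limitations

### 4.1 Limitations

**Logarithms and noise.** We have not optimized the logarithmic factors, and the schedule itself carries one. Optimality is in the minimax sense of Theorem 2 and requires $\sigma$ to be bounded below.

**Scope.** The proof uses the quadratic activation, isotropic Gaussian inputs, a positive semidefinite teacher and batch size $d$. It does not cover Adam, deeper networks or batch ramps. We report no experiments, and the results do not establish that language models follow the same mechanism.

### 4.2 Conclusion

For these quadratic networks, one run with averaged weights stays within logarithmic factors of the minimax envelope at every horizon. The run needs neither the stopping time nor the spectral exponents. The exponent $1/2$, a boundary case in the linear theory, works here for every teacher.

## A Proofs of Section 3

**Helper lemmas.** Write $W_Z=(I+Z)W(I+Z)^\top$. For complex $Z$, the transpose is taken without conjugation. The first two lemmas are forms of known facts: the two-constants theorem, and the arithmetic-logarithmic mean inequality of Hiai and Kosaki (1999).

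**Lemma 1.** *Let $F$ be a matrix-valued holomorphic map on the complex ball $\|Z\|<r$. Suppose $\|F\|\le M$ on this ball and $\|F\|\le\varepsilon\le M$ at its real points. Put $L=\log(eM/\varepsilon)/r$. Then the Taylor term of degree $j$ at zero satisfies $\|F_j(Z)\|\le e\varepsilon(4L\|Z\|)^j$.*

*Proof.* Let $Z=X+iY$ with $X,Y$ real, $Y\neq0$ and $\|Z\|\le1/(4L)$. Then $\|X\|,\|Y\|\le1/(4L)$. The function $z\mapsto\log\|F(X+zY/\|Y\|)\|$ is subharmonic on the upper half-disc of radius $r/2$. It is at most $\log\varepsilon$ on the diameter and at most $\log M$ on the arc. Seen from $iy$, the arc has harmonic measure $\frac4\pi\arctan(2y/r)\le3y/r$. Hence $\|F(Z)\|\le e\varepsilon$, and Cauchy's estimate gives the claim. ∎

**Lemma 2.** *If $W,W'\succ0$ and $\|\log W'-\log W\|\le\varepsilon\le1$, then $W'=W_Z$ for a real $Z$ with $\|Z\|\le\varepsilon$.*

*Proof.* Let $X=\log W'-\log W$ and $W(u)=\exp(\log W+uX)$. Define the symmetric matrix $Y(u)$ by $\partial_uW=YW+WY$. In an eigenbasis of $W(u)$, with eigenvalues $\lambda_i$, we have $Y_{ij}=\chi(\log\lambda_i-\log\lambda_j)X_{ij}$, where

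$$
\chi(x)=\frac{\tanh(x/2)}x=\sum_{k\ge0}\frac4{x^2+(2k+1)^2\pi^2}.
$$

This function is positive definite and $\chi(0)=1/2$. The Schur product bound therefore gives $\|Y\|\le\varepsilon/2$. Solve $\partial_uM=YM$ with $M(0)=I$, and take $Z=M(1)-I$. Then $\|Z\|\le e^{\varepsilon/2}-1\le\varepsilon$. ∎

**Setup.** By rotation invariance, take $\Theta$ diagonal, and put $S=\Theta^{1/2}$. Write $W_t=U_tU_t^\top$ and $E_t=W_t-\Theta$. We have $U_0=W_0^{1/2}O$ with $OO^\top=I$. The right factor $O$ passes through every update, so we may assume $D=d$.

Let $\psi_s$ be the flow of $\partial_sU=(\Theta-UU^\top)U$, and let $\phi_s$ be the induced flow of $W=UU^\top$. The inverse of $W$ obeys the linear equation $\partial_sW^{-1}=2I-\Theta W^{-1}-W^{-1}\Theta$. Hence

$$
\phi_s(W)=e^{s\Theta}(W^{-1}+K_s)^{-1}e^{s\Theta},\qquad K_s=2\int_0^se^{2u\Theta}\,du.\tag{3}
$$

In particular, $\phi_s$ preserves the Loewner order.

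Call $\Phi$ a *noiseless map* if it is a finite composition of such flows and multiplications by positive scalars. Every noiseless map has the form

$$
\Phi(W)=J(W^{-1}+K)^{-1}J,\tag{4}
$$

where $J\succ0$ and $K\succeq0$ are diagonal with nonincreasing entries. Indeed, applying $(J_1,K_1)$ and then $(J_2,K_2)$ gives $(J_1J_2,\,K_1+J_1^2K_2)$.

For positive definite matrices, define

$$
h_\mu(W)=\mu(W+\mu I)^{-1},\qquad\Delta(W,W')=\sup_{\mu>0}\|h_\mu(W)-h_\mu(W')\| .
$$

Call $W$ *ordered* if $\Delta(W,w)\le1/4$ for some positive diagonal $w$ with nonincreasing entries.

The next lemma is the stability estimate. Its first step, transporting a resolvent along a flow, is modeled on the method of characteristics in random matrix theory (see Huang and Landon, 2019).

**Lemma 3.** *Let $W$ be ordered, let $\Phi$ be a noiseless map, and put $X(Z)=\Phi(W_Z)$.*

*(i) For every $\mu>0$, the map $h_\mu(X(Z))$ extends holomorphically to $\|Z\|<1/30$. There it differs from its value at zero by at most $16\|Z\|$.*

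*(ii) Suppose $X(0)$ has spectrum in $[a,4]$, with $0<a\le1$. Then $X$, $X^{1/2}$ and $\log X$ extend holomorphically to a ball of absolute radius. Their norms there are at most $C$, $C$ and $C\log(e/a)$.*

*Proof.* (i) With $J,K$ as in (4), set $B=(K+J^2/\mu)^{-1}$ and $\Gamma=JB^{1/2}/\sqrt\mu$. Then $\|\Gamma\|\le1$, and

$$
I-h_\mu(X(Z))=\mu^{-1}J(W_Z^{-1}+B^{-1})^{-1}J=\Gamma\big[I-B^{1/2}(W_Z+B)^{-1}B^{1/2}\big]\Gamma .
$$

It suffices to control $B^{1/2}(W_Z+B)^{-1}B^{1/2}$.

Let $w$ witness that $W$ is ordered. The entries of $w$ are nonincreasing and those of $B$ are nondecreasing. Thus $\min(w_k,B_k)\le\max(w_j,B_j)$ for all $j,k$. Rescaling $W,w,B$ by a common factor changes neither $\Delta(W,w)$ nor the matrix to be controlled. We may therefore assume $\min(w_k,B_k)\le1\le\max(w_k,B_k)$ for all $k$.

Choose complementary coordinate projections $\Pi,\Pi'$ such that $B_k\le1\le w_k$ on $\Pi$ and $w_k\le1\le B_k$ on $\Pi'$. Since $\|h_1(W)-h_1(w)\|\le1/4$,

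$$
\|\Pi(W+I)^{-1}\Pi\|\le\tfrac34,\qquad\|\Pi'(W^{-1}+I)^{-1}\Pi'\|\le\tfrac34 .
$$

Equivalently, $\Pi\preceq\frac34(W+I)$ and $\Pi'\preceq\frac34(W^{-1}+I)$. It follows that

$$
W+\Pi'\succeq\tfrac14I,\qquad W^{-1}+\Pi\succeq\tfrac14I.\tag{5}
$$

Put $g=(W+B)^{-1}$ and $g'=(W^{-1}+B^{-1})^{-1}=BgW$. Since $B\succeq\Pi'$ and $B^{-1}\succeq\Pi$, both have norm at most $4$.

For a unit vector $z$, let $v=Wgz=z-Bgz$. Then $\|\Pi v\|\le5$ and $v^\top W^{-1}v\le z^\top gz\le4$. By (5), $\|v\|^2\le116$, so $\|Wg\|\le11$. Moreover, $gBg\preceq g$ and $g'B^{-1}g'\preceq g'$. These give $\|B^{1/2}g\|\le2$ and $\|B^{1/2}gW\|=\|B^{-1/2}g'\|\le2$. Consequently

$$
\mathcal G=\begin{pmatrix}B&I\\I&-W^{-1}\end{pmatrix}^{-1}=\begin{pmatrix}g&gW\\Wg&-g'\end{pmatrix}
$$

satisfies $\|\mathcal G\|\le15$ and $\|(B^{1/2},0)\,\mathcal G\|^2\le8$.

Let $\mathcal Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. By the Schur complement formula, $(W_Z+B)^{-1}$ is the upper left block of

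$$
(\mathcal G^{-1}+\mathcal Z)^{-1}=\mathcal G-\mathcal G\mathcal Z(I+\mathcal G\mathcal Z)^{-1}\mathcal G .
$$

For $\|Z\|<1/30$, the inverse on the right has norm at most $2$. This proves (i).

(ii) At $Z=0$, the inverses of $h_1$ and $I-h_a$ have norm at most $5$. By (i), they have norm at most $10$ on a ball of absolute radius. Extend $X$ as $h_1^{-1}-I$. The identity theorem gives $h_\mu\cdot(X+\mu I)=\mu I$ for every $\mu>0$, and hence $(I-h_a)^{-1}=I+aX^{-1}$. Thus $\|X\|\le C$ and $\|X^{-1}\|\le C/a$. Together with $\|h_\mu\|\le2$, this yields

$$
\|(X+\mu I)^{-1}\|\le\frac C{a+\mu},\qquad\|X(X+\mu I)^{-1}\|\le\frac C{1+\mu}.
$$

The remaining extensions and bounds follow from

$$
\log X=\int_0^\infty\frac{(X-I)(X+\mu I)^{-1}}{1+\mu}\,d\mu,\qquad X^{1/2}=\frac1\pi\int_0^\infty\frac{X(X+\mu I)^{-1}}{\sqrt\mu}\,d\mu .
$$

∎

**Lemma 4.** *If $W$ has spectrum in $[a,4]$, with $0<a\le1$, then for $q\in\{1/2,1\}$ and $s\ge0$,*

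$$
\|\phi_s(W)^q-\Theta^q\|\le C\left(\frac{\log(e/a)}{1+s}\right)^q .
$$

*Proof.* By monotonicity, $\phi_s(aI)\preceq\phi_s(W)\preceq4I$. This settles $s\le1$. For larger $s$, (3) gives $\phi_s(W)\preceq e^{2s\Theta}K_s^{-1}\preceq\Theta+I/(2s)$.

The entry of $\phi_s(aI)$ for an eigenvalue $\theta$ is at least $\max(0,\theta-\theta^2e^{-2\theta s}/a)$. If $\theta s\ge\log(1/a)$, it falls short of $\theta$ by at most $\theta e^{-\theta s}\le1/s$. Otherwise it falls short by at most $\theta\le\log(1/a)/s$. This proves the case $q=1$.

The case $q=1/2$ follows from $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$ (Bhatia, 1997, Theorem X.1.1). ∎

Let $\Xi$ be the centered symmetric Gaussian matrix with $\mathbb E\langle\Xi,M\rangle^2=\|M\|_F^2$ for symmetric $M$. It satisfies $\mathbb E\|\Xi\|^2\le Cd$. The next lemma describes the flow of the weights near a minimizer.

**Lemma 5.** *For a small absolute $c>0$, let $s\ge0$ and let $R$ be real, with $\|R-S\|\le\beta$ and $\beta^2(1+s)\le c$. Put $\Lambda=\log(e+s)$ and $\Psi_R(Z)=\psi_s((I+Z)R)$.*

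*(i) The map $\Psi_R$ extends holomorphically to $\|Z\|<c/\Lambda$, with norm at most $C$. At real points of this ball, $\|\Psi_R(Z)-\Psi_S(Z)\|\le C\Lambda\beta$.*

*(ii) Let $P_1,P_2$ be the linear and quadratic Taylor terms of $\Psi_S$. Then*

$$
\|P_1(Z)\|\le\frac{C\|Z\|}{\sqrt{1+s}}\ \text{ for symmetric }Z,\qquad\|\mathbb EP_2(\Xi)\|\le\frac{C\Lambda d}{\sqrt{1+s}} .
$$

*Proof.* (i) For $0<u\le s$, put $B=K_u^{-1}$ and $H=e^{u\Theta}B$. Formula (3) becomes

$$
\phi_u(W)=\Theta+B-H(W+B)^{-1}H,
$$

which holds for all $W\succeq0$ by continuity. The entries of $B$ and $H$ are $\theta/(e^{2u\theta}-1)$ and $\theta/(2\sinh u\theta)$. Hence

$$
\|B\|,\|H\|\le\frac1{2u},\qquad\Theta+B\succeq\frac I{2u},\qquad\|H(\Theta+B)H\|\le\frac C{u^3}.
$$

Let $g(Z)=((RR^\top)_Z+B)^{-1}$. The least singular value of the block matrix $(R,B^{1/2})$ is at least $(2u)^{-1/2}-\beta$, so $\|g(0)\|\le4u$. Also

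$$
g(Z)=(I+Z)^{-\top}\big[RR^\top+(I+Z)^{-1}B(I+Z)^{-\top}\big]^{-1}(I+Z)^{-1}.
$$

On a complex ball of absolute radius, a Neumann series now gives $\|g(Z)-g(0)\|\le Cu\|Z\|$. The resolvent identity then also gives the bound $Cu^2\|Z\|$. Therefore, on this ball,

$$
\|\phi_u((RR^\top)_Z)-\phi_u(RR^\top)\|\le\frac{C\|Z\|}{1+u}.\tag{6}
$$

Now let $Z$ be real, and write $U(u)=\psi_u((I+Z)R)$ and $W(u)=U(u)U(u)^\top$. Move $R$ along the segment from $S$ to its given value, and denote the derivative by a prime. The estimates above hold on the whole segment, and $\|U'(0)\|\le2\beta$. With $g=g(Z)$,

$$
W'(u)=Hg\big[U'(0)U(0)^\top+U(0)U'(0)^\top\big]gH .
$$

We have $gW(0)g\preceq g$, $W(u)\preceq\Theta+B$ and $\|U(u)\|\le C$. Thus

$$
\|gU(0)\|\le C\min(u,u^{1/2}),\qquad\|HU(u)\|\le C\min(u^{-1},u^{-3/2}).
$$

It follows that

$$
\|W'(u)\|\le\frac{C\beta}{\sqrt{1+u}},\qquad\|W'(u)U(u)\|\le\frac{C\beta}{1+u}.\tag{7}
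$$

Since $\phi_u(\Theta)=\Theta$, the first bound at $Z=0$ gives $\|\phi_u(RR^\top)-\Theta\|\le C\beta/\sqrt{1+u}$. Combining this with (6), for complex $\|Z\|<c/\Lambda$,

$$
\int_0^s\|\phi_u((RR^\top)_Z)-\Theta\|\,du\le C(\Lambda\|Z\|+\beta\sqrt s)\le C .
$$

The linear equation $\partial_uU=(\Theta-\phi_u((RR^\top)_Z))U$ therefore has bounded propagators, holomorphic in $Z$. So $\Psi_R(Z)=M_R(Z)R$ for a bounded holomorphic map $M_R$. Finally, $\partial_uU'=(\Theta-W)U'-W'U$. Variation of constants and (7) give $\|U'(s)\|\le C\Lambda\beta$.

(ii) For symmetric $Z$, the linearized equation at $S$ is solved by $P_1(Z)=e^{-s\Theta}Ze^{-s\Theta}S$. This gives the first bound.

Let $\bar P=\mathbb EP_2(\Xi)$. For every diagonal sign matrix $\Sigma$, we have $\Psi_S(\Sigma Z\Sigma)=\Sigma\Psi_S(Z)\Sigma$, and $\Sigma\Xi\Sigma$ has the law of $\Xi$. Hence $\bar P$ is diagonal. The factorization $\Psi_S=M_SS$ and Cauchy's estimate give

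$$
|\bar P_{kk}|\le C\Lambda^2d\sqrt{\theta_k}.
$$

Next compare quadratic terms in $\Psi_S(Z)\Psi_S(Z)^\top=\phi_s(\Theta_Z)$. By (6) and Cauchy's estimate,

$$
\|P_2(Z)S+SP_2(Z)^\top+P_1(Z)P_1(Z)^\top\|\le\frac{C\|Z\|^2}{1+s}.
$$

Taking expectations at $Z=\Xi$ yields $\sqrt{\theta_k}\,|\bar P_{kk}|\le Cd/(1+s)$. If $\theta_k>0$, multiply the two bounds on $|\bar P_{kk}|$. If $\theta_k=0$, the first one suffices. ∎

Write $\xi_t=G_t+E_{t-1}$ for the gradient noise, and $\mathbb E_{t-1}$ for expectation given the past.

**Lemma 6.** *Condition on the past, and suppose $E=E_{t-1}$ has $\|E\|_F\le6$. Then $\xi_t$ is centered, and $\mathbb P(\|\xi_t\|>Cu^2)\le e^{-u}$ for $u\ge\log(ed)$. If $P$ is a matrix-valued homogeneous quadratic map with $\|P(X)\|\le a\|X\|^2$, then*

$$
\|\mathbb E_{t-1}P(\xi_t)\|\le\frac Cd\|\mathbb EP(\Xi)\|+Ca\|E\|^2 .
$$

*Proof.* Centering follows from $\mathbb E\langle M,A\rangle A=M$ for symmetric $M$. The residuals $r_i$ have sub-exponential norm at most $C$, and

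$$
\|G_t\|\le\max_i|r_i|\,\Big(1+\Big\|\frac1d\sum_ix_{t,i}x_{t,i}^\top\Big\|\Big).
$$

Both factors are at most $Cu$ outside an event of probability $e^{-u}$.

For symmetric $M$, Wick's formula gives

$$
d\,\mathbb E_{t-1}\langle\xi_t,M\rangle^2=(\sigma^2+\|E\|_F^2)\|M\|_F^2+\langle E,M\rangle^2+\big[8\operatorname{tr}(E^2M^2)+4\operatorname{tr}(EMEM)\big].\tag{8}
$$

The bracket lies between $0$ and $12\|E\|^2\|M\|_F^2$. Let $\Xi'$ be a centered Gaussian matrix with this covariance form. Adding an independent Gaussian and applying Jensen's inequality shows that $\mathbb E\|\Xi'\|^2\le12\|E\|^2\,\mathbb E\|\Xi\|^2$. The mean of a quadratic map depends only on second moments, so

$$
d\,\mathbb E_{t-1}P(\xi_t)=(\sigma^2+\|E\|_F^2)\,\mathbb EP(\Xi)+P(E)+\mathbb EP(\Xi').
$$

The claim follows. ∎

### A.1 Proof of Theorem 1

**The good event.** When $\|E_{t-1}\|_F\le6$, let $\zeta_t$ be $\xi_t\mathbf 1\{\|\xi_t\|\le C\ell_t^2\}$ minus its conditional mean. The threshold is that of Lemma 6 with $u=20\ell_t$. Otherwise set $\zeta_t=0$.

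The $\zeta_t$ are symmetric martingale differences with $\|\zeta_t\|\le C\ell_t^2$. By Cauchy–Schwarz, truncation changes the first two moments by $O(e^{-2\ell_t})$. Hence the last bound of Lemma 6 holds for $\zeta_t$ with an extra term $Cat^{-2}$. With probability at least $1-\delta/2$, no truncation ever occurs. In that case $\|\xi_t-\zeta_t\|\le Ct^{-2}$ whenever $\|E_{t-1}\|_F\le6$.

We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1, with Hermitian dilation). If $X_t$ are $d\times d$ martingale differences with $\|X_t\|\le b_t$ for deterministic $b_t$, then

$$
\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{8\sum_tb_t^2}\Big).
$$

For each $n$, we apply it below to at most $10n^2$ martingales ending at time $n$. Their coefficients are predictable, and we set a coefficient to zero whenever its stated deterministic bound fails. With probability at least $1-\delta/2$, all these sums are at most $C(\ell_n\sum_tb_t^2)^{1/2}$. We work on the intersection of the two events. The argument shows in turn that no coefficient is altered there.

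**One step.** Suppose $\|W_{t-1}\|\le3$ and $\|E_{t-1}\|_F\le6$. Write $\psi_{\eta_t}(U_{t-1})=M_tU_{t-1}$, where $M_t$ is the propagator, and put $V_t=\phi_{\eta_t}(W_{t-1})$. Along the flow, $\partial_sE=-EW-WE$. Hence

$$
M_t=I-\eta_tE_{t-1}+O(\eta_t^2\|E_{t-1}\|).
$$

Define $Z_t=(I+\eta_tG_t)M_t^{-1}-I$. Then

$$
U_t=\omega_t(I+Z_t)\psi_{\eta_t}(U_{t-1}),\qquad Z_t=\eta_t\zeta_t+O\big(\eta_t^2\ell_t^2\|E_{t-1}\|+\eta_tt^{-2}\big).\tag{9}
$$

We will repeatedly sum the effects of these perturbations after transporting them by the flow, as in the Alekseev–Gröbner formula.

**Tracking the noiseless run.** Let $\Phi_{m,n}$ be the composition of the maps $\omega_t^2\phi_{\eta_t}$ for $m<t\le n$. Put $w_n=\Phi_{0,n}(\alpha I)$, $\alpha_n=\alpha(n+1)^{-\rho/2}$ and $s_{m,n}=\sum_{m<t\le n}\eta_t$. The diagonal entries of $w_n$ evolve by scalar logistic flows and common scalings. They are therefore nonincreasing in $k$, and

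$$
\frac{c\alpha}{(n+1)^2}\le w_{n,k}\le\min\big\{\max(\theta_k,\alpha_n),\ \alpha_ne^{2\theta_ks_{0,n}}\big\}.\tag{10}
$$

We prove by induction that

$$
\Delta(W_n,w_n)\le1/8\qquad\text{for all }n\ge0.\tag{11}
$$

This part uses (2) only as an upper bound on the deterministic steps $\eta_t$.

First note what (11) implies at a given time. Weyl's inequality for $h_\mu$, with $\mu=w_{n,k}$, gives

$$
w_{n,k}/3\le\lambda_k(W_n)\le3w_{n,k}.\tag{12}
$$

So $\|W_n\|\le3$ and $\|E_n\|_F\le6$, as needed for (9). Since $\|M_{n+1}-I\|\le Cc_0$, Lemma 3(i) shows that $V_{n+1}$ is ordered. Also, $\phi_s$ increases $\|W^{-1}\|$ by at most $2s$. Thus every noiseless continuation of $W_n$ up to a later step $n'$, with or without weight decay, has spectrum in $[e^{-C\ell_{n'}},3]$.

At time zero, $W_0=(\alpha I)_Z$ with $\|Z\|\le c_0$. Lemma 3(i) gives

$$
\Delta(\Phi_{0,n}(W_0),w_n)\le16c_0\qquad\text{for all }n\ge0.\tag{13}
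$$

Now assume (11) before time $n\ge1$. Let $m$ be the largest element of $\{0,1,2,4,8,\dots\}$ that is less than $n$. Put $F^t(Z)=\log\Phi_{t,n}(\omega_t^2(V_t)_Z)$. Telescoping gives

$$
\log W_n-\log\Phi_{m,n}(W_m)=\sum_{t=m+1}^n\big[F^t(Z_t)-F^t(0)\big].
$$

By Lemma 3(ii), the predictable map $F^t$ is bounded by $C\ell_n$ on a complex ball of absolute radius. By Cauchy's estimate and (9), each summand equals

$$
\eta_tF^t_1(\zeta_t)+O\big(\eta_t^2\ell_n^5+\eta_t\ell_nt^{-2}\big).
$$

Since $t>n/2$, the first term has norm at most $Cc_0n^{-1/2}\ell_n^{-2}$. Azuma's inequality yields

$$
\|\log W_n-\log\Phi_{m,n}(W_m)\|\le Cc_0\ell_n^{-3/2}.\tag{14}
$$

Let $0=m_0<m_1<\dots<m_j=m$ be the dyadic times up to $m$. The bound (14) also holds at each $m_i$ with $i\ge1$, and $W_{m_i}$ is ordered. Lemmas 2 and 3(i) give

$$
\Delta\big(\Phi_{m_i,n}(W_{m_i}),\,\Phi_{m_{i-1},n}(W_{m_{i-1}})\big)\le Cc_0\ell_{m_i}^{-3/2}\le Cc_0\,i^{-3/2}.
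$$

Summing over $i$ and adding (13) shows that $\Delta(\Phi_{m,n}(W_m),w_n)\le Cc_0$. In particular, $\Phi_{m,n}(W_m)$ is ordered. One more application of Lemmas 2 and 3(i), now to (14), gives $\Delta(W_n,w_n)\le Cc_0$. The constant does not depend on $n$ or $c_0$. Choosing $c_0$ small completes the induction.

From here on, $\lesssim$ and $\tilde O$ hide a factor $C\ell^C$, with $\ell$ evaluated at the time scale under discussion. The next two parts concern windows $m\le t\le n\le2m$. We may assume $m\ge C\ell_m^C$, since otherwise their conclusions follow from $\|W_t\|\le3$. All perturbations then lie well inside the balls on which we expand. In such a window, $s_{t,n}\gtrsim(n-t)/\sqrt m$. Summing over either index therefore gives

$$
\sum(1+s_{t,n})^{-1}\lesssim m^{1/2},\qquad\sum(1+s_{t,n})^{-1/2}\lesssim m^{3/4}.\tag{15}
$$

**Fluctuations of the predictions.** Absorb the weight decay into the perturbation by setting $\tilde Z_t=\omega_t(I+Z_t)-I$. Then $W_t=(V_t)_{\tilde Z_t}$ and $\tilde Z_t=\eta_t\zeta_t+\tilde O(1/m)$.

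For $q\in\{1/2,1\}$, consider the map $Z\mapsto\phi_{s_{t,n}}((V_t)_Z)^q-\Theta^q$. By Lemma 3(ii), it is bounded on a complex ball of absolute radius. By Lemma 4, it is $\tilde O((1+s_{t,n})^{-q})$ at the real points. Lemma 1 and telescoping give

$$
W_n^q-\Theta^q=\sum_{t=m+1}^n\eta_tL_{t,n}(\zeta_t)+\tilde O\Big((1+s_{m,n})^{-q}+\frac1m\sum_{t=m+1}^n(1+s_{t,n})^{-q}\Big).\tag{16}
$$

Here $L_{t,n}$ is a linear map determined by the past before step $t$, with norm $\lesssim(1+s_{t,n})^{-q}$. The first error term bounds $\phi_{s_{m,n}}(W_m)^q-\Theta^q$, again by Lemma 4.

Take $q=1/2$ and $m=\lceil n/2\rceil$. Azuma's inequality and (15) give

$$
\|W_n^{1/2}-S\|\lesssim n^{-1/4}.\tag{17}
$$

Next take $q=1$, and sum (16) over $m<n\le n'$, where $n'\le2m$. By (15), the errors add up to $\tilde O(\sqrt m)$. The total coefficient of $\zeta_t$ is $\eta_t\sum_{n=t}^{n'}L_{t,n}$, which has norm $\tilde O(1)$. So the martingale is also $\tilde O(\sqrt m)$. Adding dyadic windows gives

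$$
\Big\|\sum_{t=1}^n(W_t-\Theta)\Big\|\lesssim\sqrt n.\tag{18}
$$

**Displacement of the weights.** Write $U_t=W_t^{1/2}O_t$ with $O_t$ orthogonal, and put $R_t=M_tW_{t-1}^{1/2}$. By (17), there is a deterministic $\beta=C\ell_m^Cm^{-1/4}$ that bounds $\|W_t^{1/2}-S\|$, $\|R_t-S\|$ and $\|E_t\|$ throughout the window. Then (9) improves to

$$
\tilde Z_t=\eta_t\zeta_t+(\omega_t-1)I+\tilde O(m^{-5/4}).
$$

Take $m\le j<n\le2m$ with $\beta^2(1+s_{j,n})\le c$, where $c$ is the constant of Lemma 5. The flow commutes with orthogonal right multiplication, so

$$
U_n-\psi_{s_{j,n}}(U_j)=\sum_{t=j+1}^n\big[\Psi_{R_t}(\tilde Z_t)-\Psi_{R_t}(0)\big]O_{t-1},
$$

where term $t$ uses the flow time $s=s_{t,n}$.

By Lemmas 5(i) and 1, the difference $\Psi_{R_t}-\Psi_S$ has a linear Taylor term $Q_t$ of norm $\tilde O(m^{-1/4})$. Its remainder after the linear term is $\tilde O(m^{-1/4}\|Z\|^2)$. The remainder of $\Psi_S$ after its quadratic term is $\tilde O(\|Z\|^3)$. The bracket above is therefore

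$$
\eta_t(P_1+Q_t)(\zeta_t)+(\omega_t-1)P_1(I)+\eta_t^2P_2(\zeta_t)+\tilde O(m^{-5/4}).
$$

The factors $O_{t-1}$ are predictable and have norm one. We bound the contributions in turn.

- The first terms are martingale differences. By Lemma 5(ii), (15) and Azuma's inequality, their sum is $\tilde O(m^{-1/4})$.
- The weight decay terms sum to $\tilde O\big(m^{-1}\sum_t(1+s_{t,n})^{-1/2}\big)=\tilde O(m^{-1/4})$.
- The centered parts of the quadratic terms are martingale differences of size $\tilde O(1/m)$. Their sum is $\tilde O(m^{-1/2})$.
- By Lemmas 5(ii) and 6, $\|\mathbb E_{t-1}P_2(\zeta_t)\|\lesssim(1+s_{t,n})^{-1/2}+\beta^2$. The conditional means of the quadratic terms thus sum to $\tilde O(m^{-1/4})$.
- The remainders sum to $\tilde O(m^{-1/4})$.

Lemma 5(i) at $Z=0$ also gives $\|\psi_{s_{j,n}}(U_j)-U_j\|\lesssim\beta$. Hence $\|U_n-U_j\|\lesssim m^{-1/4}$.

Since $s_{m,2m}\le\sqrt m$, the window splits into at most $1+C\beta^2\sqrt m=\tilde O(1)$ such intervals. It follows that $\|U_n-U_m\|\lesssim m^{-1/4}$ for all $m\le n\le2m$. Summing over successive doublings shows that $U_t$ converges, with

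$$
\|U_t-U_\infty\|\le C\ell_t^{\,C}t^{-1/4}.\tag{19}
$$

By (17), $U_\infty U_\infty^\top=\Theta$.

**Head directions.** For a $\kappa$-regular average we have $\max_tp_t\le\kappa/N$, and so $\kappa\ge1$. Summation by parts gives, for any matrices $X_t$,

$$
\Big\|\sum_tp_tX_t\Big\|\le\frac\kappa N\max_{n\le N}\Big\|\sum_{t\le n}X_t\Big\|.\tag{20}
$$

Put $\bar W=\sum_tp_tW_t$ and $\widehat W=\bar U_N\bar U_N^\top$. Then

$$
0\preceq\bar W-\widehat W\preceq\sum_tp_t(U_t-U_\infty)(U_t-U_\infty)^\top.\tag{21}
$$

Equations (18)–(21) give $\|\widehat W-\Theta\|\lesssim\kappa/\sqrt N$.

Let $k^\star$ be the number of eigenvalues $\theta_k>N^{-1/2}$, and let $\Pi$ project onto the remaining coordinates. Every row and column of a matrix has Euclidean norm at most its operator norm. Hence

$$
\mathcal R(\bar U_N)\le2k^\star\|\widehat W-\Theta\|^2+2\|\Pi\Theta\Pi\|_F^2+2\|\Pi\widehat W\Pi\|_F^2 .
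$$

The first two terms are $\tilde O(\kappa^2\mathcal R_N^\star)$.

**Tail directions.** For $t\le N$, (17) gives

$$
\|\Pi W_t\Pi\|\le\big(\|W_t^{1/2}-S\|+N^{-1/4}\big)^2\lesssim t^{-1/2}.
$$

By interlacing, (10) and (12), we also have $\lambda_k(\Pi W_t\Pi)\le3\max(\theta_k,\alpha_t)$. Thus

$$
\|\Pi W_t\Pi\|_F^2\lesssim\sum_k\min(\theta_k^2,1/t)+d\alpha_t^2\le\frac Nt\Big(\mathcal R_N^\star+\frac{d\alpha^2}{N^\rho}\Big).
$$

By (21), $\|\Pi\widehat W\Pi\|_F\le\sum_tp_t\|\Pi W_t\Pi\|_F$. Since $\sum_tp_t\sqrt{N/t}\le2\kappa$, the last term has the required bound. The good event does not depend on the averaging weights, so the theorem follows. ∎

### A.2 Proof of Theorem 2

Put $v_k=\min(\theta_k,N^{-1/2})$. Then

$$
\mathcal R_N^\star\le\log(ed)\max_{k\le d}kv_k^2\le3\log(ed)\max_{k\le d/2}kv_k^2 .
$$

Fix a maximizing $k\le d/2$. Let $v=\sigma v_k$ and $q=k(d-k)\ge kd/2$.

Let $X$ be a standard Gaussian $(d-k)\times k$ matrix conditioned on $\|X\|\le4\sqrt d$. The conditioning event has probability at least $1/2$. So $X$ has density at most $2(2\pi)^{-q/2}\le1$, and its differential entropy is nonnegative. Define

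$$
\Theta'=\frac v2VV^\top,\qquad V=\begin{pmatrix}I_k\\X/(4\sqrt d)\end{pmatrix}.
$$

This matrix has rank at most $k$ and norm at most $v\le\theta_k$, so it belongs to the stated class. Its lower left block is $vX/(8\sqrt d)$.

Comparison with the zero teacher bounds the mutual information between $X$ and the data by $Nd\,kv^2/(2\sigma^2)\le q$. The conditional entropy of $X$ is therefore at least $-q$. Since Gaussians maximize entropy at given variance, every estimator satisfies $\mathbb E\|\widehat X-X\|_F^2\ge q/(2\pi e^3)$. Hence $\mathbb E\|\widehat\Theta-\Theta'\|_F^2\ge ckv^2$.

Apply this to the projection of $\widehat\Theta$ onto the Frobenius ball of radius $\sqrt k\,v$. Projection does not increase the loss, and it bounds the loss by $4kv^2$. The loss is thus at least $ckv^2/2$ with probability at least $c/8$. The same must hold for some fixed value of $X$. ∎

### A.3 Proof of Corollary 1

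The uniform and last-half averages are regular with $\kappa=1$ and $\kappa=4$. For the moving average, put $\nu=f\log2>1$. Its weights satisfy $p_t\le C_ft^{\nu-1}N^{-\nu}$. For $t\ge2$,

$$
\frac{p_{t+1}}{p_t}=\frac{e^{\nu/(t+1)}-1}{1-e^{-\nu/t}}=1+O_f(1/t).
$$

Their total variation is therefore at most $C_fN^{-\nu}\sum_{t\le N}t^{\nu-2}\le C_f/N$.

If $\theta_k^2\le k^{-b}$, splitting the sum at $k=N^{1/b}$ gives $\mathcal R_N^\star\le C_bN^{-(1-1/b)}$. If the rank is $r$, then $\mathcal R_N^\star\le r/N$. In both cases the term $d\alpha^2/N\le1/N$ is absorbed. ∎

### A.4 Proof of Theorem 3

**Faster decay.** The proof of (11) applies to these smaller steps. We have $\theta_1s_{0,N}\le\eta/(1-\gamma)$. So (10) and (12) give $\|W_t\|\le C_\gamma t^{-1/2}$ for $t\le N$. Since $\widehat W\preceq\bar W$, it follows that $\|\widehat W\|\le2C_\gamma\kappa N^{-1/2}\le\theta_1/2$ for large $N$. Hence $\mathcal R(\bar U_N)\ge\theta_1^2/4$.

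For the other two parts, constants may depend on the instance and the sample path. On the event $E_t\to0$, Lemma 6 shows that each conditional moment of $\xi_t$ is eventually bounded. By Borel–Cantelli, $\|\xi_t\|=O(\log^2t)$ on this event. We also use the martingale strong law: differences with eventually bounded conditional variances have partial sums $o(n^{1/2+\epsilon})$ almost surely, for every $\epsilon>0$.

**Slower decay.** Suppose $W_t\to\Theta\succ0$, and put $a_t=\frac12\log\det W_t$. For large $t$, the update (1) gives

$$
\frac{a_t-a_{t-1}}{\eta_t}=\operatorname{tr}(\Theta-W_{t-1})+\operatorname{tr}\xi_t-\frac{\eta_t}2\|G_t\|_F^2+O\big(t^{\gamma-1}+t^{-2\gamma}\log^6t\big).
$$

Sum up to time $n$. Since $a_t$ is bounded, summation by parts makes the left side $O(n^\gamma)=o(n^{1-\gamma})$. The terms $\operatorname{tr}\xi_t$ and the errors also sum to $o(n^{1-\gamma})$. By (8), $\frac12\mathbb E_{t-1}\|G_t\|_F^2$ tends to $v=\sigma^2(d+1)/4$. The strong law therefore gives

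$$
\sum_{t\le n}\big[\operatorname{tr}(\Theta-W_t)-v\eta_t\big]=o(n^{1-\gamma}).
$$

By (20) and $\widehat W\preceq\bar W$,

$$
\operatorname{tr}(\Theta-\widehat W)\ge v\sum_tp_t\eta_t-o(N^{-\gamma})\ge(v\eta-o(1))N^{-\gamma}.
$$

The claim follows from $\mathcal R(\bar U_N)\ge(\operatorname{tr}(\Theta-\widehat W))^2/d$.

**Last iterate.** Consider the event $\|E_t\|_F^2=o(\eta_t)$. Put $Y_t=\xi_tW_{t-1}+W_{t-1}\xi_t$. On this event,

$$
W_t-W_{t-1}=\eta_tY_t+O(\eta_t\|E_{t-1}\|)+\tilde O(1/t).
$$

Expanding squares gives

$$
\sum_{t=m+1}^{2m}\|W_t-W_{t-1}\|_F^2=\|E_{2m}\|_F^2-\|E_m\|_F^2-2\sum_{t=m+1}^{2m}\langle E_{t-1},W_t-W_{t-1}\rangle .
$$

We have $\|Y_t\|_F^2\ge4\langle\xi_t,W_{t-1}\rangle^2/d$. By (8), its conditional mean is eventually bounded away from zero. The strong law makes the left side at least a positive multiple of $m\eta_m^2=c_0^2\ell_m^{-10}$.

On the right, apply the strong law to $\eta_t^{-1/2}\langle E_{t-1},Y_t\rangle$ and sum by parts. The martingale part is then $o(\eta_m^{3/2}m^{3/5})=o(m^{-3/20})$. The other terms total $o(m\eta_m^2)+\tilde O(m^{-1/4})$. The right side is thus $o(m\eta_m^2)$, which is a contradiction. The event has probability zero. ∎
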